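# Local Upper Bounds on the VC-Dimension of Smoothly Parametrized Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the number of useful parameters of a thresholded smoothly parametrized function class controls its VC-dimension from above as well as from below, once the parameters and inputs are confined to a small neighbourhood. Consider any infinitely differentiable class with $n$ inputs and nonsingular decision boundaries. Near every boundary point outside a nowhere dense set, its growth function lies between $(m/\kappa)^\kappa$ and $Bm^\kappa$, where $\kappa$ is the number of parameters that move the boundary and $B$ depends only on $\kappa$ and $n$. The local VC-dimension is therefore bounded by a function of $\kappa$ and $n$. No analyticity or definability is assumed, and no finite order of differentiability suffices. We also show that, for every smooth activation function and a dense open set of offsets, neural networks with sufficiently small weights have VC-dimension bounded in terms of the architecture alone. The main step is a proof that every smooth function generates a quasianalytic class of germs at a generic point. The constants are not explicit.

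## 1 Introduction

A classifier trained by gradient methods is usually obtained by thresholding a function that depends smoothly on its parameters. The number of parameters is commonly taken as a guide to the number of examples needed. In the probably approximately correct (PAC) framework, that number is governed by the VC-dimension and the growth function [Blumer *et al.* 1989].

**Definition 1** *Let $F$ be a class of $\{0,1\}$-valued functions on $X$. Its growth function $\Pi(m)$ is the largest number of distinct vectors $(h(x_1),\dots,h(x_m))$, $h\in F$, over all $x_1,\dots,x_m\in X$. Its VC-dimension is the supremum of those $m$ for which $\Pi(m)=2^m$.*

Counting parameters was justified in one direction in [Lee *et al.* 1995]. There the VC-dimension is bounded below by the number of "useful" parameters, meaning those that move the decision boundary. The argument is local and uses only differentiability. It shows that small weights cannot make a tanh network as simple as a linear classifier.

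Globally there is no converse. Sigmoid networks with $W$ weights can have VC-dimension of order $W^2$ [Koiran and Sontag 1997], and two hidden units with a suitable analytic sigmoid can have infinite VC-dimension [Sontag 1992]. The known upper bounds all require more than smoothness. They are polynomial for semialgebraic and Pfaffian classes [Goldberg and Jerrum 1995, Karpinski and Macintyre 1997]. Classes definable in an o-minimal structure, which include analytic classes on compact boxes, have finite VC-dimension [Macintyre and Sontag 1993, Kratsios *et al.* 2026]. With $k$ parameters their growth function is $O(m^k)$ [Aschenbrenner *et al.* 2016], with a constant that depends on the class. A residual set of smooth functions is known to be o-minimal on the unit cube [Grigoriev 2005, Le Gal 2010], but this says nothing about a prescribed function. For ReLU networks, a local pseudo-dimension is compared with the rank of the parametrization in [Grigsby and Lindsey 2024].

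In this paper we prove a local converse for *every* smooth class with nonsingular decision boundaries. Throughout, smooth means $C^\infty$. Near all boundary points outside a nowhere dense set, we show that

$$(m/\kappa)^\kappa\le \Pi(m)\le B(\kappa,n)\,m^\kappa ,$$

where $\kappa$ is the number of useful parameters and $n$ is the number of inputs (Theorem 16). Thus the local VC-dimension lies between $\kappa$ and a function of $\kappa$ and $n$. As far as we know, even its finiteness is new for smooth classes, and a bound independent of the class is new even for analytic or polynomial ones. Examples show that the exceptional set, the infinite differentiability and the dependence on $n$ are all necessary.

We then return to the effect of small weights. Whatever the smooth activation function, for a dense open set of offsets, shrinking the weights brings the VC-dimension on the whole input cube below a number determined by the architecture (Theorem 21). This holds even if the unrestricted network has infinite VC-dimension.

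The obstacle is that a smooth function may have zero Taylor series and still change sign infinitely often. We prove that at a generic point this cannot happen to any function built from the given one by composition, implicit functions and difference quotients (Theorem 10). Conclusions of this kind were obtained in [Rolin *et al.* 2007, Le Gal 2010] under transcendence hypotheses, which exclude nontrivial identities between Taylor series. An arbitrary function may satisfy many such identities, and we have to show that each of them holds exactly. We borrow the use of divided differences from [Grigoriev 2005], the shortening of a relation among differential forms from [Ax 1971], and a quadratic iteration from [Moser 1961]. Other sources are credited where they are used.

## 2 Parametrized Function Classes

Let $A\subset\mathbf R^k$ and $X\subset\mathbf R^n$ be open, and let $f:A\times X\to\mathbf R$ be smooth. A parameter $a$ assigns the label 1 to $x$ if $f(a,x)>0$, and the label 0 otherwise. The *restriction* of this class to $A'\times X'$ allows only $a\in A'$ and $x\in X'$. Write $Z=\{(a,x):f(a,x)=0\}$.

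**Definition 2** *The class has* nonsingular boundaries *if $\nabla_xf\ne0$ on $Z$. The* rank *of an open set $A'\times X'$ is*

$$\max_{a\in A'}\ \dim\operatorname{span}\{\nabla_af(a,x):x\in X',\ f(a,x)=0\}.$$

*The* number of useful parameters *$\kappa(z)$ at $z\in Z$ is the least rank of such a neighbourhood of $z$.*

This is the rank used in Lemma 9 of [Lee *et al.* 1995]. Some nondegeneracy is needed even to pass from distinct boundaries to a lower bound, since $\|x-a\|^2$ has a different zero set for each $a$ but VC-dimension 1.

**Definition 3** *Let $U\subset\mathbf R^d$ be open, with coordinates $q_1,\dots,q_d$, and let $g:U\to\mathbf R^e$ be smooth. A point $p\in U$ is* generic *for $g$ if every polynomial over $\mathbf Q$ in the $q_j$ and the derivatives $\partial^\alpha g_i$ that vanishes at $p$ also vanishes near $p$.*

Each polynomial excludes only the topological boundary of its zero set. So the generic points are dense, by Baire's theorem. If $g$ is analytic, almost every point is generic.

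**Definition 4** *For fixed $d$ and $e$, an* expression *in variables $u$ is a formula built from rational numbers and the variables by sums, products and the operations*

$$E=(E_1,\dots,E_d)\ \longmapsto\ (\partial^\alpha g_i)\big(p+E(u)-E(0)\big).$$

Once $g$ and $p$ are chosen, an expression defines a smooth germ at $u=0$. Its partial derivatives are again expressions. Its Taylor coefficients are rational polynomials in the numbers $\partial^\alpha g_i(p)$, and these polynomials do not depend on $g$ or $p$.

We will need two standard theorems. For the first see Chapters III and IV of [Kolchin 1973], and for the second see Chapter 5 of [Basu *et al.* 2006].

**Theorem 5 (Ritt and Raudenbush)** *Consider the ring of differential polynomials over $\mathbf Q$ in finitely many unknowns, with finitely many commuting derivations.*

1. *Every ascending chain of radical differential ideals is eventually constant.*
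2. *For every prime differential ideal $\mathfrak p$ there are a finite set $\Sigma\subset\mathfrak p$ and $H\notin\mathfrak p$ such that each element of $\mathfrak p$, multiplied by a power of $H$, lies in the ideal generated by $\Sigma$ and its derivatives.*

**Theorem 6 (Cylindrical Decomposition)** *Given the degrees of monic polynomials $P_1,\dots,P_s$ in one variable, there are finitely many rational polynomials $Q_j$ in their coefficients with the following property, over any real closed field. On each set where the signs of the $Q_j$ are constant, the distinct roots of $\prod P_i$ in the field are given by continuous functions $\zeta_1<\dots<\zeta_r$. Each $P_i$ has constant sign on each graph and on each band between, above or below the graphs.*

Signs always take values in $\{-,0,+\}$.

### 2.1 Smooth Functions at a Generic Point

Fix $g$ and a generic point $p$.

**Lemma 7** *There is a field $K$ of smooth germs at $p$, containing the $q_j$ and the $g_i$ and closed under differentiation, such that $c\mapsto c(p)$ is an isomorphism of $K$ onto $\mathbf R$.*

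**Proof.** Every nonzero germ in the $\mathbf Q$-algebra generated by the $q_j$ and the $\partial^\alpha g_i$ is nonzero at $p$, and hence invertible. So these germs generate a field closed under differentiation. By Zorn's lemma it lies in a maximal such field $K$. Evaluation at $p$ is injective on $K$.

Suppose that $r\in\mathbf R$ is not a value. If $r$ is transcendental over the values, let $c$ be the constant germ $r$. Otherwise its minimal polynomial is the value at $p$ of some $P\in K[T]$, and the implicit function theorem gives a germ $c$ with $P(c)=0$ and $c(p)=r$. In both cases evaluation is injective on $K[c]$, so $K(c)$ is a field of germs. It is closed under differentiation, in the second case by differentiating $P(c)=0$. This contradicts maximality. $\square$

Let $\mathcal E_l$ be the ring of smooth germs $h(q,u)$ at $(p,0)\in\mathbf R^d\times\mathbf R^l$ such that $\partial_u^\alpha h(\cdot,0)\in K$ for all $\alpha$. It is closed under all partial derivatives and under inverting germs that are nonzero at $(p,0)$. A germ is *flat* if its Taylor series at $(p,0)$ is zero. An element of $K$ that vanishes at $p$ is zero, so $h\in\mathcal E_l$ is flat as soon as $h(p,\cdot)$ has zero Taylor series.

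**Definition 8** *The* basic *germs $b(q,w)$ are obtained from the germs $c(q+w)$, $c\in K$, by sums, products, substituting variables or $0$ for the variables $w_j$, and forming difference quotients in one of these variables:*

$$\frac{b(\dots,s')-b(\dots,s)}{s'-s}=\int_0^1\partial_sb(\dots,s+t(s'-s))\,dt. \tag{1}$$

*The class $\mathcal C_l$ consists of the germs $b(q,u,z(q,u))$, $u\in\mathbf R^l$. Here $b$ is basic, and $z=(z_1,\dots,z_r)$ is the solution near $0$ of $r$ basic equations $P(q,u,z)=0$ with $P(p,0,0)=0$ and $\det\partial_zP(p,0,0)\neq0$.*

The basic germs include $K$ and the variables $w_j=(q_1+w_j)-q_1$, and they are closed under all partial derivatives. Since $P(\cdot,0,0)$ has entries in $K$, it is zero, and so $z(q,0)=0$. Implicit differentiation then gives $\mathcal C_l\subset\mathcal E_l$.

**Lemma 9** *The $\mathcal C_l$ are rings. They are closed under inverting germs that are nonzero at $(p,0)$. In the variables $u$, they are closed under substituting germs that vanish at $(p,0)$, taking implicit functions, and forming difference quotients.*

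**Proof.** For sums, products and substitutions, join the defining systems and add an unknown for each substituted germ. The Jacobian is block triangular.

Suppose $h=b(q,u,s,z(q,u,s))$ vanishes at $(p,0,0)$ and $\partial_sh$ does not. The system $P=0$, $b=0$ in the unknowns $(z,s)$ has Jacobian determinant $\det(\partial_zP)\,\partial_sh\ne0$. This gives implicit functions. Inverses are obtained by solving $(c+s)h=1$, where $c=1/h(\cdot,0)$.

Finally, let $u$ and $u'$ differ only in the last coordinate, and let $z,z'$ be the corresponding solutions. Changing one argument at a time gives

$$0=P(q,u',z')-P(q,u,z)=(u_l'-u_l)T_0+T_1(z'-z),$$

where $T_0,T_1$ are basic in $(u,u_l',z,z')$ and $T_1$ is invertible at the base point. So the difference quotient of $z$ is $-T_1^{-1}T_0$, whose entries lie in $\mathcal C_{l+1}$. Expanding $b$ in the same way completes the proof. $\square$

**Theorem 10** *Every flat germ in $\mathcal C_l$ is zero.*

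**Proof.** Write the germ as $b(q,u,z)$, with $P(q,u,z)=0$ as in Definition 8. Choose finitely many $c_i\in K$, including $q_1,\dots,q_d$, so that $b$ and $P$ are built from the field $K_0$ generated by the $c_i$ and their derivatives. Put

$$Y=\{0,u_1,\dots,u_l,z_1,\dots,z_r\}\subset\mathcal E_l .$$

We will find finitely many flat germs that generate all the relevant ones, and then bound them by their own squares.

*Step 1: Finitely many generators.* The flat germs form a prime ideal of $\mathcal E_l$. A nonflat germ is not a zero divisor, because its zero set has no interior near $(p,0)$. So $\mathcal E_l$ embeds in the local ring $\mathcal L$ of fractions with nonflat denominators. Call a fraction flat if its numerator is flat.

Let $\mathcal A_0$ be the $\mathbf Q$-algebra generated by the germs $c_i(q+y)$, $y\in Y^d$, and all their derivatives in $(q,u)$. Let $\mathcal A\subset\mathcal L$ be obtained by inverting its nonflat elements. The matrix $I+\partial_qy$ has entries in $\mathcal A_0$ and equals $I$ at $(p,0)$. The chain rule therefore shows that $c(q+y)\in\mathcal A$ for every $c\in K_0$.

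Apply Theorem 5(2) to the differential polynomials that take flat values at the germs $c_i(q+y)$. We obtain finitely many flat germs $\delta_i\in\mathcal A_0$ which, together with their derivatives, generate the ideal of flat elements of $\mathcal A$.

*Step 2: An ideal of small germs.* For each $y\in Y^d$, the pair $(q+y,u)$ is a coordinate system near $(p,0)$. Let $\xi_{y,i}$ denote differentiation in $u_i$ with $q+y$ held fixed. It is a combination of $\partial_q$ and $\partial_u$ with coefficients in $\mathcal A\cap\mathcal E_l$. Choose $L\ge1$ so that $q$ is $L$-Lipschitz in $u$ in each of these coordinate systems. Define

$$D(\tau)=\{|q-p|+L|u|\le\tau\},\qquad \|\phi\|_\tau=\sup_{D(\tau)}|\phi|,\qquad \Delta(\tau)=\max_i\|\delta_i\|_\tau ,$$

with $\Delta=0$ if there are no $\delta_i$. By flatness, $\Delta(\tau)=O(\tau^M)$ for every $M$.

For $j=1,2$, call $\phi\in\mathcal E_l$ *$j$-small* if there is $\mu\geq 0$ such that, for every $M$, there is $C$ with

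$$\|\phi\|_\tau\le C\big(\eta^{-\mu}\Delta(\tau+\eta)^j+\eta^M\big) \tag{2}$$

for all sufficiently small $\tau$ and all $0<\eta\le\tau$. The $j$-small germs form an ideal, and taking $\eta=\tau$ shows that they are flat. Each $\delta_i$ is 1-small, and a product of two 1-small germs is 2-small.

Smallness survives differentiation and division by a nonflat germ $h$. To see this, choose a unit vector $v$ and an integer $\nu$ with $\partial_v^\nu h(p,0)\ne0$. By taking a $\nu$th finite difference, every nearby segment of length $\ell$ in direction $v$ contains a point where $|h|$ is at least a constant times $\ell^\nu$. Given $\zeta\in D(\tau)$, the segment of length $\eta/(2+2L)$ from $\zeta$ in direction $v$ lies in $D(\tau+\eta/2)$. Divide it into $2M+2$ equal parts and choose such a point in every second part. Lagrange interpolation at these $M+1$ points gives

$$|\phi(\zeta)|+\eta\,|\partial_v\phi(\zeta)|\le C\big(\eta^{-\nu}\|h\phi\|_{\tau+\eta/2}+\eta^{M+1}\big).$$

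Now apply (2) with $\tau+\eta/2$ and $\eta/2$. If $h\phi$ is $j$-small, then so is $\phi$. Taking $h=1$, $\nu=0$ and any $v$ shows that derivatives of $j$-small germs are $j$-small.

Let $\mathcal J\subset\mathcal L$ be the ideal generated by the 2-small germs. It consists of flat elements and is closed under differentiation. Its intersection with $\mathcal E_l$ is the set of 2-small germs. By Step 1, it contains the product of any two flat elements of $\mathcal A$. We need one more property.

$(*)$ *If $\psi\in\mathcal L$ is flat, and for some $y$ we have $\xi_{y,i}\psi\in\mathcal J$ for all $i$, then $\psi\in\mathcal J$.*

Write $\psi=\phi/h$ and drop the subscript $y$. Some $\xi^\alpha h$ is nonzero at $(p,0)$, since otherwise all the germs $\xi^\alpha h(\cdot,0)\in K$ would vanish and $h$ would be flat. By Leibniz's rule, $\xi^\alpha\phi\equiv\psi\,\xi^\alpha h$ modulo $\mathcal J$. So $\psi$ is congruent to the flat smooth germ $\chi=\xi^\alpha\phi/\xi^\alpha h\in\mathcal E_l$, and each $\xi_i\chi$ is 2-small.

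From any point of $D(\tau)$, shrink $u$ linearly to $0$ while holding $q+y$ fixed. By the choice of $L$, the path stays in $D(\tau)$. Also $\chi(\cdot,0)=0$. Integrating along the path gives $\|\chi\|_\tau\le C\max_i\|\xi_i\chi\|_\tau$. So $\chi$ is 2-small, which proves $(*)$.

*Step 3: Differentials.* Take the ring generated by the germs $c(q+y)$, $c\in K_0$, $y\in Y^d$, invert its nonflat elements, and let $R$ be the image of the result in $\mathcal L/\mathcal J$. This is a local $\mathbf Q$-algebra. Its maximal ideal $\mathfrak n$ consists of its flat elements, and $\mathfrak n^2=0$. Let $E=R/\mathfrak n$, and let $\Omega=\Omega_{R/\mathbf Q}\otimes_RE$ be the space of Kähler differentials with coefficients in $E$.

The map $d:R\to\Omega$ is injective on $\mathfrak n$. Indeed, Cohen's structure theorem gives a subfield of $R$ mapping onto $E$. The resulting projection $R=E\oplus\mathfrak n\to\mathfrak n$ is a derivation, so it factors through $d$.

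Let $\Theta\subset\Omega$ be spanned by the forms

$$\omega_{y,c}=d\big(c(q+y)\big)-\sum_j(\partial_jc)(q+y)\,d(q_j+y_j),\qquad c\in K_0,\ y\in Y^d .$$

We claim that for every basic germ $\beta$ built from $K_0$, and every tuple $w$ with entries in $Y$, the class of $\beta(q,w)$ lies in $R$ and

$$d\big(\beta(q,w)\big)\equiv\sum_j\beta_{q_j}(q,w)\,dq_j+\sum_j\beta_{w_j}(q,w)\,dw_j\pmod\Theta. \tag{3}$$

Call $\beta$ *good* if this holds for $\beta$ and all its partial derivatives, for every $w$. The germs $c(q+w)$ are good, and goodness is preserved by sums, products and substitution of variables or $0$. It remains to consider a derivative $\beta^*$, of any order, of the difference quotient (1) of a good germ $\beta$. Let $\varepsilon\in\mathcal A$ be the value of $s'-s$ at $w$.

Suppose $\varepsilon$ is not flat, so that it is invertible in $R$. The germ $(s'-s)^N\beta^*$ is good for large $N$. Dividing by $\varepsilon^N$ and using the product rule gives the claim for $\beta^*$ at $w$.

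Suppose instead that $\varepsilon$ is flat. Expand

$$\beta^*=\beta_0+(s'-s)\beta_1+(s'-s)^2\beta_2 .$$

Here $\beta_2$ is basic, and by (1) both $\beta_0$ and $\beta_1$ are rational multiples of derivatives of $\beta$. Since $\varepsilon^2\in\mathcal J$, the germ $\beta^*$ and the good germ $\beta_0+(s'-s)\beta_1$ take the same value at $w$ in $\mathcal L/\mathcal J$. Their first partial derivatives at $w$ differ by multiples of $\varepsilon$, and so agree in $E$. This proves the claim.

Now apply the claim to $P$ and its derivatives. Implicit differentiation shows that the classes of $\partial_qz$ and $\partial_uz$ lie in $R$. So $R$ is closed under $\partial_q$ and $\partial_u$, and is the image of all of $\mathcal A$. Moreover, (3) for $P$ expresses each $dz_j$ in terms of $\Theta$, $dq$ and $du$. These therefore span $\Omega$.

Each of the derivations $\partial_{q_j},\partial_{u_j}:R\to E$ defines a linear form on $\Omega$. These linear forms are dual to the $dq_j,du_j$. They vanish on $\Theta$ by the chain rule, and on $d\mathfrak n$ because derivatives of flat elements are flat. Hence

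$$d\mathfrak n\subset\Theta .$$

*Step 4: The ideal $\mathfrak n$ is zero.* Each $\xi=\xi_{y,i}$ is a derivation of $R$ preserving $\mathfrak n$. It acts on $\Omega$ as the Lie derivative, $\xi(h\,d\phi)=(\xi h)\,d\phi+h\,d(\xi\phi)$. A direct calculation gives

$$\xi\,\omega_{y',c}=\sum_j\xi(q_j+y_j')\,\omega_{y',\partial_jc}. \tag{4}$$

In particular, $\xi_{y,i}\,\omega_{y,c}=0$.

Suppose $\mathfrak n\ne0$, and order the finite set $Y^d$. Consider all nonzero $\delta\in\mathfrak n$ and all ways of writing $d\delta$ as a linear combination of the forms $\omega_{y,c}$. No such combination is empty, since $d\delta\ne0$. Choose one whose last index $y$ is as early as possible and, subject to this, occurs in as few terms as possible. After multiplying $\delta$ by a unit, one of those terms has coefficient 1.

Apply $\xi_{y,i}$. By (4), that term disappears, and no new term with index $y$ or later is created. So $d(\xi_{y,i}\delta)$ has a representation that precedes the chosen one. This forces $\xi_{y,i}\delta=0$ for every $i$. Then $(*)$ gives $\delta=0$, a contradiction.

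*Step 5: Iteration.* By Step 4, every $\delta_i$ is 2-small. So there are $\mu$ and $C$ such that

$$\Delta(\tau)\le C\big(\eta^{-\mu}\Delta(\tau+\eta)^2+\eta^{\mu+2}\big)$$

for all small $\tau$ and $0<\eta\le\tau$. Put $\tau_j=(1+2^{-j})\tau$ and $\eta_j=\tau_j-\tau_{j+1}=2^{-j-1}\tau$. Choose $\tau$ so small that $\Delta(\tau_0)\le\eta_0^{\mu+1}$ and $2^{\mu+2}C\eta_0\le1$. If $\Delta(\tau_j)\le\eta_j^{\mu+1}$, then

$$\Delta(\tau_{j+1})\le2C\eta_j^{\mu+2}\le\eta_{j+1}^{\mu+1}.$$

Hence $\Delta(\tau)=0$. Letting $\eta\to0$ in (2) now shows that $\mathcal J=0$. The flat germ $b(q,u,z)$ lies in $\mathfrak n$ by Step 3, and so it is zero. $\square$

We can now fix the base point. Let $\mathcal Q_l=\{h(p,\cdot):h\in\mathcal C_l\}$. These are $\mathbf R$-algebras of germs at $0$ that contain all expressions. They are closed under composition, implicit functions and differentiation. By Theorem 10 they are *quasianalytic*: each $h\in\mathcal Q_l$ is determined by its Taylor series $\hat h$. If $u_j$ divides $\hat h$, then $h$ vanishes on $u_j=0$, and so $h/u_j\in\mathcal Q_l$ by Lemma 9.

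The next lemma is the usual consequence of these properties [Bierstone and Milman 1988, Rolin *et al.* 2003]. We include the argument because we have quasianalyticity at one point only. The sign of a series in $t$ is that of its lowest nonzero coefficient.

**Lemma 11** *If $h_1,\dots,h_N\in\mathcal Q_l$ take prescribed signs along a sequence tending to $0$, then there is $\gamma\in(t\mathbf R[[t]])^l$ such that the series $\hat h_i(\gamma)$ have those signs.*

**Proof.** Call a germ *normal* if it is a monomial times a unit. Factors of normal germs are normal, by the division property just noted. We allow substitutions $\varphi\in(\mathcal Q_l)^l$, with $\varphi(0)=0$ and Jacobian determinant not identically zero, under which a subsequence of the given sequence lifts to a sequence tending to $0$. They can be composed, and they keep nonzero germs nonzero.

It suffices to make the product of the nonzero $h_i$ normal. Then the signs of the $h_i\circ\varphi$ near $0$ depend only on the signs of the coordinates. If $\varsigma\in\{-1,0,1\}^l$ is the sign vector of a lifted point near $0$, we take for $\gamma$ the Taylor series of $\varphi(t\varsigma)$.

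We show by induction on $l$ that any nonzero $h$ can be made normal. The case $l=1$ is clear. Write $u=(u',s)$. After a linear change of variables, $h(0,s)$ has finite order $\nu$. By a second induction, on $\nu$, we show that $e_0(u')h(u)$ can be made normal for every nonzero $e_0\in\mathcal Q_{l-1}$. The case $\nu=0$ follows from the induction on $l$.

For $\nu\ge1$, translate $s$ by the solution of $\partial_s^{\nu-1}h=0$. Then

$$h=s^\nu V(u)+\sum_{j=2}^\nu e_j(u')s^{\nu-j},\qquad V(0)\ne0,\quad e_j(0)=0 .$$

By the induction on $l$, we may assume that $e_0$, the nonzero powers $e_j^{\nu!/j}$ and their nonzero differences are all normal. Substitute $\pm u_i^{\nu!}$ for each $u_i$, $i<l$, with signs suited to a subsequence. Each nonzero $e_j$, $j\geq 2$, is now $(u')^{j\alpha_j}$ times a unit, for a nonzero integer vector $\alpha_j$. These vectors are totally ordered componentwise, because the differences are normal or zero. If there are none, we are done. Otherwise let $\alpha$ be the least, and choose a coordinate $i$ in which it is positive.

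Along a subsequence, either $u_i=sv$ with $v\to0$, or $s=u_i(\lambda+v)$ with $\lambda\in\mathbf R$ and $v\to0$. The first substitution makes $e_0h$ normal. The second gives $h=u_i^\nu h^*$, where

$$h^*(0,v)=V(0)(\lambda+v)^\nu+\sum_{j=2}^\nu(e_j/u_i^j)(0)\,(\lambda+v)^{\nu-j}.$$

Absorb $u_i^\nu$ into $e_0$. If this polynomial has order less than $\nu$ at $v=0$, the induction on $\nu$ applies. Otherwise $\lambda=0$ and every $(e_j/u_i^j)(0)$ is zero. Then $h^*$ has the same form as $h$, with the sum of the entries of $\alpha$ reduced by one. This can happen only finitely often. $\square$

### 2.2 Uniform Bounds for Power Series

We next need a bound that does not depend on $g$ or $p$. We combine the elimination method of [Denef and van den Dries 1988] with Noetherian induction over the possible Taylor series, in the spirit of [Tougeron 1991].

**Definition 12** *Let $\mathcal O$ be a $\mathbf Q$-algebra of real functions on a set $S$. The pair $(S,\mathcal O)$ is* Noetherian *if, for each $r$, the common zero sets in $S\times\mathbf R^r$ of subsets of $\mathcal O[z_1,\dots,z_r]$ satisfy the descending chain condition.*

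This property passes to subsets of $S$, to $(S\times\mathbf R^r,\mathcal O[z])$, and to $(S,\mathcal O[1/h])$ when $h\in\mathcal O$ has no zeros.

Let $S_0$ be the set of pairs $(\partial,c)$, where $\partial=(\partial_1,\dots,\partial_d)$ is a tuple of commuting derivations of the field $\mathbf R$ and $c\in\mathbf R^e$. Let $\mathcal O_0$ be generated over $\mathbf Q$ by the functions $(\partial,c)\mapsto\partial^\alpha c_i$. A zero set in $S_0\times\mathbf R^r$ is determined by the differential polynomials in $(c,z)$ that vanish on it, and these form a radical differential ideal. So $(S_0,\mathcal O_0)$ is Noetherian by Theorem 5(1).

If $p$ is generic for $g$, Lemma 7 transports the derivations of $K$ to $\mathbf R$. This gives a point of $S_0$ with $\partial^\alpha c_i=\partial^\alpha g_i(p)$. The Taylor series of a given expression, at all generic points of all smooth maps, are therefore specializations of a single series with coefficients in $\mathcal O_0$.

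We work in the real closed field of Puiseux series in $t$, with its order topology. Let $\mathfrak m$ be the set of its elements that involve only positive powers of $t$. Any real power series can be evaluated at arguments in $\mathfrak m$, and is continuous there. For a series $F$ with coefficients in $\mathcal O$, let $F^\rho$ denote its specialization at $\rho\in S$.

**Lemma 13** *Let $(S,\mathcal O)$ be Noetherian and let $F_1,\dots,F_s\in\mathcal O[[y,a]]$, where $y$ has $l$ components and $a$ has $k$. There is $N$ such that, for all $\rho\in S$ and $y\in\mathfrak m^l$, the set $\mathfrak m^k$ can be partitioned into at most $N$ pieces on which every $F_i^\rho(y,\cdot)$ has constant sign. Each piece is a single point or has no isolated points.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Suppose the conclusion fails for $F_1,\dots,F_s$, and replace $S$ by a minimal zero set on which it fails. This is not a union of two smaller zero sets, so the restricted algebra $\mathcal O$ is a domain. It suffices to prove the conclusion on $\{h\ne0\}$ for one nonzero $h\in\mathcal O$.

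Write $F_i=\sum_\alpha F_{i\alpha}(y)a^\alpha$, and let $I_i\subset\mathcal O[[y]]$ be the ideal generated by the $F_{i\alpha}$. Order the monomials in $y$ by degree and then lexicographically, and call the least term of a series its leading term. By Dickson's lemma, there are finitely many elements of $I_i$ such that every leading monomial occurring in $I_i$ is divisible by one of theirs. Let $h$ be the product of their leading coefficients, over all $i$.

Over $\mathcal O[1/h]$, we can repeatedly cancel the leading term of any element of $I_i$ by a monomial multiple of a chosen element. Each remainder lies in $I_i$ after multiplication by a power of $h$, so the process can be continued, and it converges formally. Thus finitely many $F_{i\alpha}$ generate all the others in $\mathcal O[1/h][[y]]$. Replace $S$ by $\{h\ne0\}$ and $\mathcal O$ by $\mathcal O[1/h]$. For some $D$ we then have

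$$F_i=\sum_{|\beta|<D}F_{i\beta}(y)\big(a^\beta+R_{i\beta}(y,a)\big),$$

where $R_{i\beta}\in\mathcal O[[y,a]]$ has only terms of degree at least $D$ in $a$.

Given $\rho$ and $y$, discard those $i$ for which all the $F_{i\beta}^\rho(y)$, $|\beta|<D$, vanish. For each remaining $i$, divide these values by one of largest magnitude. Write the quotients as $z_{i\beta}+w_{i\beta}$, with $z_{i\beta}\in\mathbf R$ and $w_{i\beta}\in\mathfrak m$. As a function of $a$, $F_i^\rho$ is a nonzero constant multiple of the corresponding specialization of

$$H_i=\sum_{|\beta|<D}(z_{i\beta}+w_{i\beta})(a^\beta+R_{i\beta})\in\mathcal O[z][[y,w,a]].$$

Some $z_{i\beta}$ equals 1. So on setting the variables $y$ and $w$ to zero, the specialized $H_i$ has order less than $D$ in $a$. The product of the lowest homogeneous parts of these series has degree less than $sD$. Hence some substitution $a_j\mapsto a_j+n_ja_k$ $(j<k)$, with integers $0\le n_j\le sD$, gives every $H_i$ an order $\nu_i<D$ on the $a_k$ axis.

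There are finitely many possibilities for the discarded indices, the substitution and the orders. Each defines a set $S'$ of pairs $(\rho,z)$, and we may treat these sets separately. Restrict $\mathcal O[z]$ to $S'$ and invert the coefficient of $a_k^{\nu_i}$ in each $H_i$. This gives a Noetherian pair $(S',\mathcal O')$.

Formal Weierstrass preparation divides only by these coefficients. It writes $H_i$ as a unit times a monic polynomial $P_i$ of degree $\nu_i$ in $a_k$. The other coefficients of $P_i$ lie in $\mathcal O'[[y,w,a_1,\dots,a_{k-1}]]$ and have no constant term. At arguments in $\mathfrak m$, the unit has constant sign and the roots of $P_i$ in our field lie in $\mathfrak m$.

Substitute these coefficients into the polynomials $Q_j$ of Theorem 6. Apply the induction hypothesis to the resulting series, with $(y,w)$ in place of $y$. Above each piece of $\mathfrak m^{k-1}$, take the graphs of the roots and the parts of the bands lying in $\mathfrak m^k$. There are at most $2sD+1$ of these. A graph is homeomorphic to the piece below it, and a band has no isolated points. $\square$

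### 2.3 Upper Bounds

A solution of a square system is *nondegenerate* if the Jacobian with respect to the unknowns is invertible there.

**Lemma 14** *Let $F_1,\dots,F_k$ be expressions in $(y,a)$, where $a\in\mathbf R^k$. There is $N$, depending only on the expressions, with the following property. For every smooth $g$ and generic $p$ there is $\epsilon>0$ such that, whenever $|y|<\epsilon$, the system $F(y,a)=0$ has at most $N$ nondegenerate solutions with $|a|<\epsilon$.*

**Proof.** Take $N$ from Lemma 13, applied to the Taylor series over $(S_0,\mathcal O_0)$. By Taylor expansion, a nondegenerate solution in $\mathfrak m^k$ is isolated among the solutions. The piece containing it is therefore a single point, so there are at most $N$ such solutions.

If no $\epsilon$ works, there are tuples $(y,a^0,\dots,a^N)$ tending to $0$ with

$$F(y,a^j)=0,\qquad \big(\det\partial_aF(y,a^j)\big)^2>0,\qquad |a^i-a^j|^2>0\quad(i\ne j).$$

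These are sign conditions on expressions. By Lemma 11 they hold for the Taylor series at a tuple with entries in $\mathfrak m$, which is a contradiction. $\square$

The passage from solutions to labellings follows the method of [Warren 1968] and [Karpinski and Macintyre 1997].

**Theorem 15** *Let $F(a,x)$ be an expression with $k\geq 1$ parameters $a$. There is $B$, depending only on the expression, with the following property. For every smooth $g$ and generic $p$, the thresholded class defined by $F$ has a restriction to a neighbourhood of $(0,0)$ with $\Pi(m)\le Bm^k$ for all $m\ge1$.*

**Proof.** Consider the systems

$$G_1=\dots=G_r=0,\qquad\sum_{i=1}^r\lambda_i\nabla_aG_i=v\qquad(1\le r\le k) \tag{5}$$

in the unknowns $(a,\lambda)$, where each $G_i$ is either $F(a,x_i)-\eta_i$ or $|a|^2-\eta_i$. Regard the $x_i$, the $\eta_i$ and $v$ as the variables $y$ of Lemma 14. There are finitely many such systems of expressions, so they have a common $N$ and a common $\epsilon<1$. Shrinking $\epsilon$, we may assume that the bound applies when each of $a,\lambda,x_i,\eta_i,v$ has norm less than $\epsilon$.

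Restrict the class to $|a|<\epsilon/2$ and $|x|<\epsilon$. Fix $x_1,\dots,x_m$, and choose one parameter for each labelling that occurs. Choose $\eta_0\in(\epsilon^2/4,\epsilon^2)$. Choose $0<\eta_j^-<\eta_j^+<\epsilon$ below all positive values of $F(\cdot,x_j)$ at the chosen parameters. By Sard's theorem, we can do this so that the $2m+1$ hypersurfaces

$$|a|^2=\eta_0,\qquad F(a,x_j)=\eta_j^\pm$$

have independent gradients wherever any of them meet.

By Sard's theorem again, choose $v\ne0$ to be a regular value of $(a,\lambda)\mapsto\sum\lambda_i\nabla_aG_i$ for every intersection of these hypersurfaces, with $a$ ranging over the intersection. All solutions of the corresponding systems (5) are then nondegenerate. Scaling $\lambda$ and $v$ together preserves this, and makes $v$ and any finite number of multipliers as small as we please. So each system has at most $N$ solutions with $|a|<\epsilon$.

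To each labelling associate the compact set on which $|a|^2\le\eta_0$, $F(a,x_j)\ge\eta_j^+$ for the points labelled 1, and $F(a,x_j)\le\eta_j^-$ for the others. These sets are nonempty and disjoint. A minimizer of $v\cdot a$ on such a set solves (5) for its active constraints, which number between 1 and $k$. Hence there are at most $N(2m+1)^k\le3^kNm^k$ labellings. $\square$

We can now prove the main theorem.

**Theorem 16** *For all $\kappa,n\ge1$ there is a constant $B(\kappa,n)$ with the following property. Let $f:A\times X\to\mathbf R$, where $X\subset\mathbf R^n$, be any smooth function with nonsingular boundaries. Let $z$ belong to a suitable dense open subset of $Z$, and put $\kappa=\kappa(z)$. If $\kappa\geq 1$, the restriction of the class to every sufficiently small neighbourhood $A'\times X'$ of $z$ satisfies*

$$(m/\kappa)^\kappa\le\Pi(m)\le B(\kappa,n)\,m^\kappa\qquad(m\ge1),$$

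$$\kappa\le\mathrm{VCdim}\le2\log_2B(\kappa,n)+2\kappa\log_2(2\kappa).$$

*If $\kappa=0$, the restriction has only one member.*

**Proof.** Near any point of $Z$, after permuting the inputs, $f$ is a nonvanishing function times $x_n-G(a,x')$, where $x'=(x_1,\dots,x_{n-1})$. We use boxes whose last side contains all the values of $G$. On $Z$, the vector $\nabla_af$ is a nonzero multiple of $\nabla_aG$.

The lower bounds hold at every $z$, by the argument of [Lee *et al.* 1995]. Every box around $z$ contains $a,x_1',\dots,x_\kappa'$ for which the $\nabla_aG(a,x_j')$ are independent. The image of $a\mapsto(G(a,x_j'))_j$ then contains a product of $\kappa$ open intervals. Place $\lfloor m/\kappa\rfloor$ inputs above each $x_j'$, at distinct heights in the $j$th interval. These receive $(\lfloor m/\kappa\rfloor+1)^\kappa$ labellings, which gives both lower bounds.

For the upper bounds, we show that every nonempty open subset of $Z$ contains a nonempty open set of points where they hold. Choose a point of the subset at which $\kappa$ is least, and a small box around it of rank $\kappa$. Then $\kappa(z)=\kappa$ at all points of $Z$ in the box. If $\kappa=0$, then $G$ does not depend on $a$ there.

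Otherwise choose $a,x_1',\dots,x_\kappa'$ as above, and extend the functions $s_j=G(\cdot,x_j')$ to coordinates near $a$. Since the box has rank $\kappa$, every $\nabla_aG(\cdot,x')$ lies in the span of the $\nabla s_j$. So, for parameters near $a$, we have $G=g(s,x')$ with $g$ a smooth function of $\kappa+n-1$ variables.

Choose a generic point $p$ of $g$. Near a corresponding point of $Z$, and after translating the coordinates, the labels are given by one of the two expressions

$$\pm\big(x_n-g(p+(s,x'))+g(p)\big).$$

These depend only on $\kappa$ and $n$. Theorem 15 bounds $\Pi(m)$ on a neighbourhood of this point, and hence near all sufficiently close points of $Z$. The bound on the VC-dimension follows from $2^m\le Bm^\kappa$ and $\kappa\log_2m\le m/2+\kappa\log_2(2\kappa)$. $\square$

The probability that some hypothesis consistent with $m$ random examples has error greater than $\epsilon$ is at most $2\Pi(2m)2^{-\epsilon m/2}$ [Blumer *et al.* 1989]. So these restricted classes can be learned with confidence $1-\delta$ from

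$$O\Big(\frac1\epsilon\Big(\kappa\log\frac\kappa\epsilon+\log\frac{B(\kappa,n)}\delta\Big)\Big)$$

examples. The unknown constant enters only through an additive logarithm.

The following examples show why the theorem takes this form.

**Example 17 (The exceptional set is needed)** Let $f(a,x)=x_2+e^{-1/x_1^2}\sin(a/x_1)$, extended smoothly to $x_1=0$. Any interval of length $3\pi t$ contains an open interval of length $\pi t$ on which $\sin(a/t)$ has a prescribed nonzero sign. So, for small $t>0$, any given open interval of parameters realizes all labellings of the inputs $(3^{-j}t,0)$, $j=1,\dots,m$. The VC-dimension is infinite in every neighbourhood of every point $(a,0,0)$.

**Example 18 (No finite order of differentiability suffices)** Fix $r\ge1$. We find $\phi\in C^r[0,1]$ such that

$$f=x_2-P(x_1)-\phi(x_1+a)$$

has infinite VC-dimension near *every* point of $Z$. The parameters are $a$ and a polynomial $P$ of degree at most $r$, and $x_1,a\in(0,1/2)$.

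For rational $t\in(0,1)$, let $T$ be the Taylor polynomial of $\phi$ of degree $r$ at $t$. Given integers $m$ and $M$, require that for some $0<\eta<1/M$ the signs of $(\phi-T)(t+j\eta)$, $1\le j\le m2^m$, list all the words of $\{-,+\}^m$ in succession. This is an open condition on $\phi\in C^r[0,1]$. It is also dense. Indeed, to any smooth $\phi$ we may add $\eta^{r+1/2}\psi((\cdot-t)/\eta)$, where $\eta$ is small and $\psi$ is a smooth function, compactly supported in $(0,\infty)$, with the required signs at the integers. By Baire's theorem, some $\phi$ satisfies all these conditions.

Given $(P^*,a^*,x^*)\in Z$, choose $t$ close to $x_1^*+a^*$. Use the $m$ inputs with $x_1=t-a^*+j\eta$, $1\leq j\leq m$, and $x_2=P^*(x_1)+T(x_1+a^*)$. Use the parameters

$$a=a^*+im\eta,\qquad P=P^*+T(\cdot+a^*)-T(\cdot+a),\qquad0\le i<2^m .$$

All of these are close to the given point when $\eta$ is small. At them $f=-(\phi-T)(x_1+a)$, so every labelling occurs.

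**Example 19 (The bound must depend on $n$)** Let the parameters be two polynomials $s,b$ of degree less than $r$. Let the input be a number $t$ and a polynomial $c$ of degree less than $n-1$, and put $f=b(t)+c(s(t))$.

Given $(s^*,b^*,t^*,c^*)\in Z$, choose distinct $t_1,\dots,t_r$ near $t^*$. The values $s(t_i),b(t_i)$ are coordinates on the parameter space. Determine $b$ from $s$ by holding $b(t_i)+c^*(s(t_i))$ at its original, small, value $e_i$. At the input $(t_i,c^*-e_i+\epsilon Q)$ we then have $f=\epsilon Q(s(t_i))$. Let each $s(t_i)$ range over $2^h\le n-1$ values near $s^*(t_i)$, and choose $h$ interpolating polynomials $Q$ whose signs give the binary digits of the index of the value. So the VC-dimension is at least $r\lfloor\log_2(n-1)\rfloor$ near every point of $Z$, although $\kappa\le2r$.

## 3 Neural Networks

### 3.1 Arbitrary Smooth Activation Functions

For networks with small weights, the inputs need not be confined to a small neighbourhood.

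**Definition 20** *A* feedforward architecture *has $n$ inputs, $H$ hidden units and $W$ parameters in all. Each hidden unit applies an activation function $\sigma$ to an offset plus a weighted sum of specified inputs and earlier hidden units. The output is an affine function of the hidden units. For $b\in\mathbf R^H$, let $F(\sigma,b,\epsilon)$ be the thresholded class on $[-1,1]^n$ in which the hidden offsets are within $\epsilon$ of the entries of $b$, the weights into hidden units have magnitude less than $\epsilon$, and the output parameters are unrestricted.*

**Theorem 21** *For each architecture there is a constant $B$ with the following property. For every smooth $\sigma:\mathbf R\to\mathbf R$ there is a dense open set of vectors $b\in\mathbf R^H$ such that, for all sufficiently small $\epsilon$, the class $F(\sigma,b,\epsilon)$ satisfies*

$$\Pi(m)\le Bm^W,\qquad\mathrm{VCdim}\le2\log_2B+2W\log_2(2W).$$

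*The same holds for $b=(\beta,\dots,\beta)$, with $\beta$ in a dense open subset of $\mathbf R$.*

**Proof.** Let $g(q)=(\sigma(q_1),\dots,\sigma(q_H))$, and let $b$ be generic for $g$. Take as variables the inputs, the weights, the output offset, and the deviations of the hidden offsets from $b$. The argument of unit $j$ is $b_j$ plus a quantity that vanishes at the origin. By induction over the units, the output is an expression determined by the architecture. Theorem 15 gives $\Pi(m)\le Bm^W$ when all the variables have magnitude at most some $\epsilon_0\in(0,1)$.

Let $\epsilon\le\epsilon_0^2$. Multiply the inputs by $\epsilon_0$, and divide the weights leaving the inputs by $\epsilon_0$. Multiply the output parameters of each network by a small positive number. No label changes, and all the variables are now at most $\epsilon_0$ in magnitude. So the bound holds for $F(\sigma,b,\epsilon)$.

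The set of $b$ for which some $\epsilon$ works is open and contains every generic point, so it is dense. For equal offsets, use $g=\sigma$ instead. $\square$

Some offsets must be excluded. If $\sigma(t)=e^{-1/t^2}\sin(1/t)$ and $b=0$, a single unit has infinite VC-dimension for every $\epsilon$, by the argument of Example 17.

### 3.2 Radial Basis Functions

The same reasoning applies to radial basis functions with adjustable centres and any smooth profile.

**Theorem 22** *For all $k$ and $n$ there is $B$ with the following property. Let $\phi$ be smooth, and consider the thresholded functions $\sum_{i=1}^kw_i\phi(\|x-c_i\|^2)$, $x\in\mathbf R^n$, with unrestricted $w_i$. Every $(c_1,\dots,c_k,x)$ in a dense open set has a product neighbourhood on which $\Pi(m)\le Bm^{kn+k}$.*

**Proof.** Apply Theorem 15 at a generic point of the map with components $g_i(c,x)=\phi(\|x-c_i\|^2)$, and scale the $w_i$ as before. $\square$

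## 4 Conclusions

We have shown that, near all but a nowhere dense set of boundary points, a smooth class with nonsingular boundaries has a growth function whose exponent is exactly its number of useful parameters. Its VC-dimension there is bounded in terms of that number and the input dimension. For neural networks with any smooth activation function, and offsets outside a nowhere dense set, sufficiently small weights give a bound that depends only on the architecture.

The proof gives no estimate of $B(\kappa,n)$, because it relies on chain conditions, and the size of the neighbourhood depends on the function and the point. It would be interesting to know whether the local VC-dimension in Theorem 16 is polynomial in $\kappa$ and $n$. Example 19 shows that it can be as large as a constant times $\kappa\log n$.
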